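# On the Mutation Strength of Genetic Programming for Evolving Boolean Conjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Runtime analyses of tree-based genetic programming (GP) usually let a mutation consist of either one or $1+\mathrm{Poisson}(1)$ elementary operations. In this paper we ask how the time to evolve a conjunction of $n$ variables depends on this choice. We prove that the $(1+1)$ GP with $1+\mathrm{Poisson}(\lambda)$ operations needs an expected
$$(1+o(1))\frac{3n\ln n}{2\lambda}+n\,e^{(\kappa+o(1))\sqrt\lambda}$$
iterations when $\lambda\to\infty$ and $\lambda$ is at most a small power of $n$. The constant $\kappa\approx0.78$ is defined by a differential equation. Hence the best mutation strength in this range is of order $(\log\log n)^2$, it beats the known $\Theta(n\log n)$ runtime, and the algorithm stays efficient up to strength $\Theta(\log^2 n)$. The square root in the exponent is due to bloat: the tree accumulates redundant leaves which shield it from its own mutations. We determine the size of the evolved tree and show that this redundancy is necessary. For $\lambda=\ln^2 n$, the runtime changes from polynomial to superpolynomial when a tree size limit drops from $(1+\alpha)n\ln\ln n$ to $(1-\alpha)n\ln\ln n$, for any fixed $0<\alpha<1$.

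## 1. Introduction

Genetic programming searches for a program with a prescribed behaviour by modifying syntax trees and keeping those that make fewer errors (Koza, 1992). Its runtime theory has concentrated on two hillclimbers. RLS-GP creates an offspring by applying the HVL-Prime operator once, and the $(1+1)$ GP applies it $1+\mathrm{Poisson}(1)$ times (Durrett, Neumann, & O'Reilly, 2011).

The basic Boolean benchmark is $\mathrm{AND}_n$, the conjunction of $n$ variables. Mambrini and Oliveto (2016) proved that RLS-GP evolves it in $\Theta(n\log n)$ iterations, and Lissovoi and Oliveto (2019) proved the same for the $(1+1)$ GP. Later work has enlarged the function set (Doerr, Lissovoi, & Oliveto, 2019, 2023) and changed the representation (Dang, Kalkreuth, & Opris, 2026).

Lissovoi and Oliveto liken $\mathrm{AND}_n$ to the OneMax problem on bit strings, for which the role of the mutation strength is well understood. If the $(1+1)$ EA flips each bit with probability $c/n$, its expected runtime is $(1+o(1))(e^c/c)\,n\ln n$ for constant $c$. The best choice is $c=1$, and the runtime is superpolynomial for $c=\omega(\log n)$ (Witt, 2013). No unary unbiased algorithm needs fewer than $\Omega(n\log n)$ evaluations (Lehre & Witt, 2012).

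To the best of our knowledge, the corresponding question for GP has not been analysed. How many operations should a mutation perform, and how many can the algorithm tolerate? With $1+\mathrm{Poisson}(\lambda)$ operations, the existing argument gives the bound $O(e^\lambda n\log n)$, which suggests the same answers as for OneMax.

In this paper we show that both answers are different. The penalty for strong mutation is $e^{(\kappa+o(1))\sqrt\lambda}$, while mutations of moderate strength collect variables in parallel at almost no cost. The best strength gives $\Theta(n\log n/(\log\log n)^2)$ fitness evaluations, and the threshold for polynomial runtime lies at $\Theta(\log^2n)$.

The reason is a feedback between selection and tree size. Let $u$ be the fraction of leaves that are the only copy of their variable, and let $z$ be the fraction of variables that are missing. When $u>z$, mutations tend to lose more variables than they gain. The accepted ones then contain more insertions than deletions, so the tree grows and $u$ falls. We prove that this keeps $u-z$ within $O(\lambda^{-1/2})$, so that a mutation loses only $O(\sqrt\lambda)$ variables on balance.

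The idea that redundant code protects programs against variation is an old explanation of bloat (McPhee & Miller, 1995; Nordin & Banzhaf, 1995). Rigorous work has bounded bloat (Doerr, Kötzing, Lagodzinski, & Lengler, 2017) and has shown that bloat control can create local optima (Kötzing, Lagodzinski, Lengler, & Melnichenko, 2018; Doerr et al., 2019). Our setting has no local optima, and yet we prove that a size limit can make the runtime superpolynomial by removing the protection.

Our equations for the numbers of copies resemble those of the backgammon urn model (Ritort, 1995). We borrow from its analysis the idea of solving such equations by an integral representation (see Godrèche & Luck, 2002).

Section 2 defines the algorithm and collects the tools. Section 3 analyses a single mutation, and Section 4 follows the tree through a run. Section 5 contains the runtime results. Section 6 treats the tree size and size limits, and also corrects a linear size bound from the literature. We close with a summary and open problems.

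## 2. Preliminaries

Programs are binary trees with function set $\{\mathrm{AND}\}$ and terminal set $\{x_1,\dots,x_n\}$. An HVL-Prime *operation* is one of the following, each with probability $1/3$:

- an *insertion* adds a leaf labelled with a uniformly random variable;
- a *deletion* removes a uniformly random leaf;
- a *substitution* replaces a uniformly random leaf by a new leaf with a uniformly random label.

Any operation on the empty tree creates one random leaf, and a deletion leaves a one-leaf tree unchanged. The shape of the tree plays no role.

The $(1+1)$ GP with *mutation strength* $\lambda$ starts from the empty tree. In each iteration it applies $k=1+\mathrm{Poisson}(\lambda)$ operations in succession. It accepts the offspring if its error is no larger and it has at most $T_{\max}$ leaves. We allow $2n\le T_{\max}\le\infty$. The runtime $T$ is the number of iterations until the tree computes $x_1\wedge\dots\wedge x_n$.

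A tree with $i$ distinct variables errs on $2^{n-i}-1$ rows of the complete truth table. It errs on $n-i$ of the $n$ rows with exactly one false variable, which form the minimal training set of Lissovoi and Oliveto (2019). Our results apply to both training sets, since only the number of distinct variables matters.

An accepted mutation is called a *step*. It is *improving* if it increases the number of distinct variables. The *cost* of a step is the reciprocal of the acceptance probability at its parent. Given the sequence of steps, the waiting time for each is geometric with mean equal to its cost. Thus $E(T)$ is the expected total cost.

For a tree with $S$ leaves, let $p_j$ be the fraction of variables with exactly $j$ copies. A leaf is a *singleton* if it is the only copy of its variable. We write
$$\rho=S/n,\qquad z=p_0,\qquad u=p_1/\rho,\qquad \delta=u-z .$$

Unless stated otherwise, $n$ is large and $1\le\lambda\le n^\gamma$, where $\gamma>0$ is a small absolute constant. Let $K=\lceil n^{2\gamma}\rceil$. Since $\lambda\le\sqrt K$,
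$$E(k\,\mathbf 1_{k>K})=e^{-\Omega(K\log K)}.\tag{1}$$
Exponents written as $K^{O(1)}$ do not depend on $\gamma$. The symbol $\eta$ denotes an error term with $|\eta|\le K^{O(1)}n^{-1/4}$. It may have either sign and may differ between occurrences. We choose $\gamma$ so small that all such terms below are $O(n^{-1/5})$ and $o(K^{-10})$.

**Proposition 1.** *For every non-optimal tree:*

*(a) an iteration is accepted with probability at least $e^{-\lambda}/6$, and is improving with probability at least $e^{-\lambda}z/6$;*

*(b) a step has $k>K$ with probability at most $e^{-K}$, and is improving with probability at least $z/(7K)$;*

*(c) if $S\le2n/K$, an iteration is improving with probability at least $1/4$.*

*Proof.* If $S<2n$, every single insertion is accepted. Otherwise at least half of the leaves are not singletons, and every substitution of such a leaf is accepted. A fraction $z$ of these operations is improving. As $\Pr(k=1)=e^{-\lambda}$, this proves (a).

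The first part of (b) follows from (a) and (1). For the second, extend an accepted, non-improving mutation with $j\le K$ operations by one more operation. This operation is improving with probability at least $z/6$, and $\Pr(k=j+1)/\Pr(k=j)\ge1/K$. The probability $q$ that a step is improving therefore satisfies $q\ge(1-q-e^{-K})z/(6K)$.

For (c), insertions and deletions are equally numerous with probability at most $1/3$. By symmetry, insertions are more numerous with probability at least $1/3$. Some label repeats an earlier label or a variable of the parent with probability at most $E(k(S+k))/n=o(1)$. If none does, the number of distinct variables grows at least as much as the size. The size limit is irrelevant unless $k>K$. □

### 2.1 Runtime Analysis Tools

We use Chernoff bounds, Azuma's inequality, Wald's identity and the coupon collector theorem in their standard forms. We also use three facts about distributions on the integers.

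**(F1)** A convolution of log-concave distributions is log-concave (Hoggar, 1974). Poisson distributions are log-concave.

**(F2)** If $(a_j)$ and $(b_j)$ are distributions on $\{0,1,\dots\}$ and $a_j/b_j$ is non-increasing, then the first is stochastically dominated by the second.

**(F3)** For fixed $j$ and $\mu\to\infty$, the difference of two independent $\mathrm{Poisson}(\mu)$ variables equals $j$ with probability $(1+o(1))(4\pi\mu)^{-1/2}$. This is a case of the local limit theorem.

## 3. The Effect of a Single Mutation

We first replace the operations of a mutation by independent ones. An *ideal mutation* consists of $k$ independent operations. Each chooses a uniform type, a uniform label (unless it is a deletion) and a uniform leaf *of the parent* (unless it is an insertion). Its *score* is
$$\xi=\mathbf 1\{\text{its label is missing from the parent}\}-\mathbf 1\{\text{its leaf is a singleton}\}.$$
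Let $X$ be the total score, and let $Y$ be the number of insertions minus the number of deletions. The ideal mutation is accepted on the event $A=\{X\ge0,\ S+Y\le T_{\max}\}$. Its effect on $p$ is the sum of the effects of adding each label and removing each leaf, each applied separately to the parent.

For a possible operation $o$, let
$$w(o)=\frac1{\lambda\Pr(A)}\sum_{j\ge1}j\Pr(k=j)\Pr(A\mid k=j,\text{ the first operation is }o).$$
Given $A$, the expected number of occurrences of $o$ is $\lambda w(o)\Pr(o)$.

A tree is *regular* if $S\ge n^{3/4}$ and no variable has more than $K^5$ copies. Acceptance may be much rarer than an interaction between two operations, so we need relative error bounds.

**Lemma 2.** *For a regular non-optimal parent, the following hold with $\beta=K^{O(1)}n^{-3/4}$.*

*(a) The real acceptance probability lies between $(1-\beta)\Pr(A)$ and $(1+\beta)\Pr(A)$.*

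*(b) Given their respective acceptance, the expected changes of each $p_j$ under real and ideal mutation differ by at most $\beta/n$.*

*(c) $w(o)\le K^{O(1)}$ for all $o$.*

*(d) If $T_{\max}=\infty$, a real mutation is improving with probability at least $(1-\beta)\Pr(X\ge1)$.*

*Proof.* Give each sequence of ideal operations its probability as weight, and give the empty sequence weight $e^{-\lambda}$. For $j\ge2$ we have $j\Pr(k=j)/\Pr(k=j-1)\le2\lambda$. Hence adding one operation in all possible ways multiplies the weight of a set of sequences by at most $2\lambda$. The factor is at most $2\lambda q$ if, for each sequence and position, the added operation is confined to a set of probability at most $q$.

Call a sequence *$j$-close* if $X\ge-j$ and $S+Y\le T_{\max}+j$. We claim that it can be made $0$-close by erasing at most $5j$ operations. First erase at most $j$ operations of score $-1$ to obtain $X\ge0$. The size then exceeds the limit by at most $2j$.

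A positive excess can be reduced by one, keeping $X\ge0$, as follows. Erase an insertion of score $0$ if there is one, or any insertion if $X>0$. In the remaining case $X=0$, while the insertions all have score $1$ and outnumber the deletions. Some substitution then has score $-1$, and we erase it together with an insertion. This proves the claim.

As in Proposition 1(a), $\Pr(A)\ge e^{-\lambda}/6$, so the $0$-close sequences have weight at most $7\Pr(A)$. The $j$-close sequences therefore have weight at most
$$7(3\lambda)^{5j}\Pr(A).\tag{2}$$
Erasing the first operation of an accepted sequence leaves a $1$-close sequence, which proves (c).

Now *mark* each ideal operation independently with probability $K/(S+K)$. An operation *involves* its label and the variable at its leaf. It is *bad* if it is marked, if these two variables coincide, or if it involves a variable involved in an earlier operation. Given at most $K$ earlier operations, regularity shows that it is bad with probability at most $q=O(K^6n^{-3/4})$.

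For $k\le K$, couple the real and ideal mutations by using the same types and labels. An unmarked operation whose ideal leaf is still present also uses that leaf in the real mutation. This assigns probability at most $1/(S+K)$ to each current leaf. The remaining probability can thus be distributed so that the real choice is uniform.

Without bad operations, the two mutations have the same effect and are accepted together. Suppose that there are $j\ge1$ bad operations and that either mutation is accepted. Then the good operations form a $j$-close sequence. This is clear for the ideal mutation. For the real one, the good operations involve distinct variables, and every leaf they choose is removed. The offspring's leaves are thus among those obtained by performing only the good operations and adding at most $j$ labels.

Restoring the bad operations from left to right and using (2), we bound the probability of this case by
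$$7\Pr(A)\sum_{j\ge1}\bigl((3\lambda)^5\cdot2\lambda q\bigr)^j\le K^{O(1)}n^{-3/4}\Pr(A).$$
A mutation changes each $p_j$ by at most $2k/n$, and (1) covers $k>K$. This proves (a) and (b).

For (d), consider sequences with $X\ge1$, $k\le K$ and a bad operation. Those with a mark have weight at most $(K^2/S)\Pr(X\ge1)$. In the others, an operation shares a variable with itself or with another operation. If such an operation has score at most $0$, erase it. Otherwise two operations of score $1$ share a variable. Erase one of them, and also an operation of score $-1$ if there is one. In all cases $X\ge1$ still holds, so these sequences have weight at most $6\lambda^2q\Pr(X\ge1)$. Finally, (1) covers $k>K$ because $\Pr(X\ge1)\ge e^{-\lambda}/(3n)$. □

An ideal operation has score $1$ with probability $g/\lambda$ and score $-1$ with probability $\ell/\lambda$, where
$$g=\frac{\lambda z(2-u)}3,\qquad \ell=\frac{\lambda u(2-z)}3 .$$
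Note that $\ell-g=2\lambda\delta/3$ and $g+\ell\le2\lambda/3$. Put
$$\mu=\sqrt{g\ell},\qquad B=(\sqrt\ell-\sqrt g)^2,\qquad \Delta=E(X\mid X\ge0).$$
The next lemma relates the cost of a step to the *barrier* $B$ and estimates its progress $\Delta$.

**Lemma 3.** *Let $z>0$.*

*(a) $\Pr(X\ge0)=\Omega(\lambda^{-1/2}e^{-B})$. If $\ell\ge g$, then $\Pr(X\ge0)\le e^{-B}$.*

*(b) $g/(1+g+2\mu)\le\Pr(X\ge1\mid X\ge0)\le\Delta\le4g$.*

*(c) If $\ell\ge g-1$, then $\Delta\le5\sqrt\lambda$. If $\ell>g$, then $\Delta\le\sqrt g/(\sqrt\ell-\sqrt g)\le2u/\delta$.*

*(d) If $\mu\to\infty$ and $\ell/g$ stays in a compact subset of $(1,\infty)$, then $\Delta=(1+o(1))\sqrt g/(\sqrt\ell-\sqrt g)$.*

*Proof.* By continuity we may assume $u>0$. Write $X=G-L+\xi_0$ with independent $G\sim\mathrm{Poisson}(g)$, $L\sim\mathrm{Poisson}(\ell)$ and a single score $\xi_0$. Let $\theta=\sqrt{\ell/g}$. Then
$$\Psi:=E(\theta^X)=e^{-B}(1-B/\lambda)\in[e^{-B}/3,\ e^{-B}].$$
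The numbers $s_j=\theta^j\Pr(X=j)/\Psi$ form the distribution of a difference of two independent $\mathrm{Poisson}(\mu)$ variables plus an independent variable on $\{-1,0,1\}$. The latter has weights proportional to $\mu,\ \lambda-g-\ell,\ \mu$, and $\lambda-g-\ell\ge\lambda/3\ge\mu$. By (F1), $s$ is symmetric and log-concave. Its variance lies between $2\mu$ and $2\lambda$.

The mode of $s$ is $0$, so Chebyshev's inequality gives $s_0=\Omega(\lambda^{-1/2})$. This proves the lower bound in (a). The upper bound is Markov's inequality for $\theta^X$.

For (b), let $q=s_1/s_0\le1$. The ratio $s_j/q^{|j|}$ is non-increasing in $|j|$. If $q<1$, then (F2) bounds the variance of $s$ by that of the two-sided geometric distribution, which is $2q/(1-q)^2$. In any case $q\ge\mu(1-q)^2$, so $q\ge\mu/(1+2\mu)$. Thus $\Pr(X=1)/\Pr(X=0)=q/\theta\ge g/(1+2\mu)$, giving the lower bound.

For the upper bound, condition on $i=L-\xi_0$. If $i\ge0$, then $E(G-i\mid G\ge i)\le g$ by (F2). The case $i=-1$ adds $1$ to this bound and has probability at most $3g/\lambda$ given $X\ge0$.

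Given $X\ge0$, the distribution of $X$ is proportional to $\theta^{-j}s_j$. If $\theta\ge1$, comparison with $s_j$ by (F2) gives $\Delta\le\sqrt{2\lambda}$. If $\theta>1$, comparison with $\theta^{-j}$ gives
$$\Delta\le\frac1{\theta-1}=\frac{g+\mu}{\ell-g}\le\frac{2u}\delta .$$
If $g-1\le\ell<g$, then $\Pr(X\ge0)\ge1/2$ and $E(X^2)\le6\lambda$. This proves (c).

Finally, (F3) gives $s_j/s_0\to1$ for each fixed $j$ as $\mu\to\infty$, and (d) follows by dominated convergence. □

## 4. The Growth of the Tree

We now follow the sequence of steps and ignore rejected iterations. A clock starts at $t=0$ when the tree first has at least $n^{3/4}$ distinct variables. Each later step advances it by $h=2\lambda/(3n)$. From here on, *time* refers to this clock.

The value $w(o)$ depends only on the type and the score of $o$. We write it as $w_I(\xi)$, $w_D(\xi)$ or $w_S(\xi)$, and note that each is non-decreasing in $\xi$. Under accepted ideal mutations, a present variable gains copies at rate $b$ per unit time, and a missing variable at rate $b^+$. A non-singleton leaf is removed at rate $d$, and a singleton at rate $d^-$. Here
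$$\begin{aligned}
2b&=w_I(0)+(1-u)w_S(0)+uw_S(-1),\\
2b^+&=w_I(1)+(1-u)w_S(1)+uw_S(0),\\
2\rho d&=w_D(0)+(1-z)w_S(0)+zw_S(1),\\
2\rho d^-&=w_D(-1)+(1-z)w_S(-1)+zw_S(0).
\end{aligned}$$
The expected change of $p_j$ in such a mutation is therefore $hF_j$, where $p_{-1}=0$ and
$$F_j=b(p_{j-1}-p_j)+d\bigl((j+1)p_{j+1}-jp_j\bigr)+\varphi\,(\mathbf 1_{j=1}-\mathbf 1_{j=0}),\tag{3}$$
$$\varphi=z(b^+-b)+p_1(d-d^-)\ge0 .$$
Evaluating $F$ along the actual run, define
$$\bar p(t)=p(0)+\int_0^tF\,\mathrm ds,\qquad r=\sum_jj\bar p_j,\qquad \bar z=\bar p_0 .$$
These are continuous versions of $p$, $\rho$ and $z$.

**Lemma 4.** *With probability $1-e^{-\Omega(K)}$ the run is* typical*, meaning that:*

*(a) it ends within $nK^2$ steps, all with $k\le K$;*

*(b) the clock starts within $8n^{3/4}$ steps;*

*(c) all trees from time $0$ on are regular;*

*(d) $|p_j(t)-\bar p_j(t)|\le K^{O(1)}n^{-1/2}$ for all $j$ and $t$.*

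*Proof.* By Proposition 1(b), the expected number of missing variables after $nK^2$ steps is at most $ne^{-K/7}$. A union bound over the steps completes (a). Part (b) follows from Proposition 1(c) and a Chernoff bound, since the trees concerned have at most $8Kn^{3/4}$ leaves.

For (c), fix a variable $x$. If a step with $k\le K$ increases its number of copies to a value above $K$, then an old copy survives and some surviving new leaf has label $x$. Changing that label to any other variable preserves acceptance. So this event has probability at most $K/n$ in each step, whatever the parent. By a Chernoff bound, it occurs at most $2K^3$ times except with probability $e^{-\Omega(K^3)}$. All variables then have at most $K+2K^4\le K^5$ copies.

For (d), stop the process at the first irregular tree and discard increments with $k>K$. The increments of $p_j$ are then $O(K/n)$. By Lemma 2(b) and (1), their conditional means differ from $hF_j$ by at most $K^{O(1)}n^{-7/4}$. Azuma's inequality bounds the martingale part over $nK^2$ steps by $K^3n^{-1/2}$, except with probability $e^{-\Omega(K^2)}$. Take a union bound over all steps and all $j\le K^5+1$. □

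In a typical run, $t\le K^3$ and $\rho(0)=\eta$. Also $|r-\rho|\le K^{O(1)}n^{-1/2}$, so $r>0$.

The rates simplify when $T_{\max}=\infty$, because $w$ then depends only on the score. For $N\sim\mathrm{Poisson}(\lambda)$ we have $E((1+N)f(N))=E(f(N))+\lambda E(f(N+1))$. With $G$ and $L$ as in Lemma 3, this gives
$$w(0)=1+\frac{\Pr(G\ge L)}{\lambda\Pr(X\ge0)}\in[1,\ 1+3/\lambda].$$
In particular $b\ge1/2$. Let $\varphi_+=z(w(1)-w(0))$ and $\varphi_-=u(w(0)-w(-1))$. Substitution gives
$$\varphi=\varphi_++\varphi_-,\qquad b=w(0)-\varphi_-/2,\qquad \rho d=w(0)+\varphi_+/2 .$$
Write $\varepsilon=-\bar z'$. By (3), $r'=b-\rho d+\varphi$ and $\varepsilon=bz-dp_1+\varphi$. Hence, for $T_{\max}=\infty$,
$$r'=\frac\varphi2,\qquad \varepsilon=\frac{\Delta}{nh}=\frac{3\Delta}{2\lambda},\qquad \Bigl(1-\frac{\max(u,z)}2\Bigr)\varphi\le w(0)\delta+\varepsilon\le\varphi.\tag{4}$$
So $r$ is non-decreasing in this case, and we let $t_1$ be the first time at which $r=1/K$.

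If the numbers of copies were Poisson distributed, both $u$ and $z$ would equal $e^{-\rho}$. The next lemma controls the deviation caused by selection in terms of
$$R=e^{-r}-\bar z .$$

**Lemma 5.** *In a typical run, whenever $r\ge1/K$ we have $R\ge\eta$ and*
$$\frac Rr+\eta\le\delta\le\Bigl(1+\frac2r\Bigr)R+\eta.\tag{5}$$
*If $T_{\max}=\infty$ and $M$ is the maximum of $\varphi$ on $[t_1,t]$, then at time $t$ also*
$$\delta\ge R-\frac{2M+2/K}r+\eta.\tag{6}$$

*Proof.* For complex $\zeta$ with $|1-\zeta|\le1$, let
$$P(s,\zeta)=\sum_j\bar p_j(s)(1-\zeta)^j,\qquad H(s,\zeta)=e^{-r(s)\zeta}-P(s,\zeta).$$
By Lemma 2(c), $b\le K^{O(1)}$ and $d\le K^{O(1)}n^{1/4}$. Replacing $p$ by $\bar p$ in (3), with the rates unchanged, therefore costs only an error $\eta$:
$$\partial_sP=-b\zeta P-d\zeta\,\partial_\zeta P-\varphi\zeta+\eta,\qquad r'=b-dr+\varphi+\eta .$$
Combining these equations gives
$$\partial_sH+b\zeta H+d\zeta\,\partial_\zeta H=\varphi\zeta(1-e^{-r\zeta})+\eta .$$
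Moreover, $|H(0,\zeta)|\le4\rho(0)=\eta$.

Fix $t$, and put $q(s)=\exp(-\int_s^td)$ and $I(s)=\int_s^tbq$. The point $\zeta q(s)$ stays in the disc, and $|e^{-\zeta I(s)}|\le1$. Differentiating $e^{-\zeta I(s)}H(s,\zeta q(s))$ with respect to $s$ and integrating yields
$$H(t,\zeta)=\int_0^t\varphi\,\zeta q\,(1-e^{-rq\zeta})\,e^{-\zeta I}\,\mathrm ds+\eta ,$$
where the integrand is evaluated at time $s$. The error is uniform on the disc and analytic in $\zeta$. By Cauchy's estimate we may thus differentiate this identity at $\zeta=1$.

Define the non-negative measure $\mathrm d\nu=\varphi q(1-e^{-rq})e^{-I}\mathrm ds$, and let $\chi=rq/(e^{rq}-1)\in[0,1]$. The value and the derivative at $\zeta=1$ give
$$R=\int\mathrm d\nu+\eta,\qquad \bar p_1-re^{-r}=\int(1+\chi-I)\,\mathrm d\nu+\eta .$$
The first identity shows $R\ge\eta$. Since $r(t)\ge1/K$, we have $u=\bar p_1/r+\eta$, and the second identity becomes
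$$\delta=R+\frac1{r(t)}\int(1+\chi-I)\,\mathrm d\nu+\eta.\tag{7}$$
From $(rq)'=(b+\varphi+\eta)q$ we obtain $0\le I\le r(t)+\eta$. Inserting these two bounds in (7) proves (5).

If $T_{\max}=\infty$, then $\int_0^{t_1}\varphi\le2/K$ by (4). Also $q\le2bq=-2I'$. Therefore
$$\int I\,\mathrm d\nu\le\frac2K+2M\int_0^\infty Ie^{-I}\,\mathrm dI=\frac2K+2M,$$
and (7) gives (6). □

Since $R\le e^{-r}+\eta$, the upper bound in (5) implies
$$u\le3e^{-r}+\eta\tag{8}$$
for $r\ge1$. For $r<1$ this inequality is trivial. We can now prove that the tree regulates its own robustness.

**Lemma 6.** *Let $T_{\max}=\infty$. In a typical run, for all $t\ge t_1$, the quantities $|\delta|$, $|R|$ and $\varphi$ are $O(\lambda^{-1/2})$, and $u=e^{-r}+O(\lambda^{-1/2}/r)$.*

*Proof.* Let $\Phi=(1+2/r)R$. By Lemma 5, $\eta\le\delta\le\Phi+\eta$. Lemma 3(c) and (4) then give
$$\varepsilon\le8/\sqrt\lambda,\qquad \varphi\le8\Phi+17/\sqrt\lambda.\tag{9}$$
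At time $t_1$ we have $\delta\le1-z\le\rho$, so (5) gives $\Phi(t_1)=O(1/K)$.

Suppose that $\Phi$ reaches $500/\sqrt\lambda$. On an interval ending at the first such time, $\Phi\ge250/\sqrt\lambda$. On this interval (9) gives $M+1/K\le17\Phi$. Since $R\ge(1-2/r)\Phi$, the bounds (5) and (6) yield
$$\delta\ge\max\Bigl\{\frac1{r+2},\ 1-\frac{36}r\Bigr\}\Phi+\eta\ge\frac\Phi{50}\ge\frac5{\sqrt\lambda}.$$
Also $e^{-r}\ge R+\eta\ge K^{-2}$, so $u\le4e^{-r}$ by (8). Lemma 3(c) gives $\varepsilon\le3u/(\lambda\delta)$, and (4) gives $\varphi\ge\delta$. Hence
$$R'=-\frac{e^{-r}\varphi}2+\varepsilon\le e^{-r}\Bigl(-\frac\delta2+\frac{12}{\lambda\delta}\Bigr)<0 .$$
As $r$ is non-decreasing, $\Phi$ decreases on the interval, which is a contradiction.

Thus $\Phi<500/\sqrt\lambda$ throughout, which bounds $\delta$, $R$ and $\varphi$. Since $u-e^{-r}=\delta-R+\eta$, the last claim follows from (5) and (6). □

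## 5. Time Complexity of the (1+1) GP on $\mathrm{AND}_n$

Throughout this section $T_{\max}=\infty$. Lemma 6 already shows that $B\le|\ell-g|=O(\sqrt\lambda)$. The barrier is of this order when about $n/\sqrt\lambda$ variables are missing. We will see that this stage is governed by the equation
$$\frac{\mathrm dy}{\mathrm dv}=f(v,y):=\frac34(v+y)(2v+y)y^2-1.\tag{10}$$

**Definition 7.** *Let $y^*$ be the unique non-negative solution of (10) on $[0,\infty)$ that tends to $0$ at infinity. We set $\kappa=y^*(0)^2$.*

To see that $y^*$ exists, let $y_0(v)$ be the positive zero of $f(v,\cdot)$. It has negative derivative and satisfies $y_0(v)\le1/v$. The solution with $y(V)=0$, followed backwards to $v=0$, stays between $0$ and $y_0$. These solutions increase with $V$. Their limit is a non-increasing solution $y^*\le y_0$, and it is not identically zero.

Since $f$ increases in $y\ge0$, the distance between two non-negative solutions is non-decreasing in $v$, which gives uniqueness. Thus $0<\kappa\le y_0(0)^2=2/\sqrt3$. Numerical integration gives $\kappa\approx0.78$, a value that the proofs do not use.

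**Lemma 8.** *Let $\lambda\to\infty$. Uniformly over typical runs, $B\le(\kappa+o(1))\sqrt\lambda$ for all $t\ge t_1$. For every fixed $\alpha>0$, there are $\Omega(n/\lambda)$ steps with $\ell\ge g$ and $B\ge(\kappa-\alpha)\sqrt\lambda$.*

*Proof.* Define $a,v\ge0$ and $y$ by
$$a^2=\tfrac23\sqrt\lambda\,e^{-r},\qquad v^2=\tfrac23\sqrt\lambda\,\max(\bar z,0),\qquad y=a-v .$$
Both $a$ and $v$ are non-increasing, and $v$ falls from $\Theta(\lambda^{1/4})$ to $o(1)$. By Lemmas 5 and 6, $y\ge-o(1)$ and $a^2-v^2=O(1)$. Fix a small constant $v_0>0$ and a large constant $v_1$.

While $v\ge v_1$, Lemma 6 gives
$$B\le(\ell-g)^2/g=O(1/z)=O(\sqrt\lambda/v_1^2).$$

Once $v\le v_1$, the value $a$ is bounded, so $r\to\infty$. Lemma 6 then gives $u=e^{-r}+o(\lambda^{-1/2})$, and therefore
$$\ell=(a^2+o(1))\sqrt\lambda,\qquad g=(v^2+o(1))\sqrt\lambda,\qquad B=(y^2+o(1))\sqrt\lambda.\tag{11}$$

Let $v_0\le v\le v_1$. By Lemma 3(b), $\Delta=\Omega(1)$. So $v$ is strictly decreasing and can serve as the independent variable. From (4),
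$$a'=-\frac{a\varphi}4,\qquad v'=-\frac{\sqrt\lambda\,\varepsilon}{3v},\qquad \varphi=(1+o(1))(w(0)\delta+\varepsilon).$$
Using $w(0)\to1$ and $\delta/\varepsilon=(\ell-g)/\Delta$, we obtain
$$\frac{\mathrm da}{\mathrm dv}=\frac{3av\varphi}{4\sqrt\lambda\,\varepsilon}=\frac34\,av(a+v)\frac y\Delta+o(1).$$
If $y$ is bounded away from $0$, then Lemma 3(d) and (11) give $\Delta=(1+o(1))v/y$. If $y$ is small, then $y/\Delta$ and $y^2/v$ are both $O(|y|)$. Hence $y/\Delta=y^2/v+o(1)$ uniformly, and
$$\frac{\mathrm dy}{\mathrm dv}=f(v,\max(y,0))+o(1).$$

The main term is non-decreasing in $y$. So, as $v$ decreases from $v_1$ to $v_0$, the distance $|y-y^*(v)|$ grows by at most $o(1)$. At $v=v_1$, both $y$ and $y^*$ are $O(1/v_1)$, with an absolute implied constant. Consequently
$$|y-y^*(v)|\le O(1/v_1)+o(1)\qquad(v_0\le v\le v_1).\tag{12}$$
For $v\le v_0$, the monotonicity of $a$ gives $y\le a\le v_0+y^*(v_0)+O(1/v_1)+o(1)$. Since $y^*\le\sqrt\kappa$ and $v_0,v_1$ are arbitrary, the upper bound follows.

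For suitable $v_0$ and $v_1$, (11) and (12) show that $\ell\ge g$ and $B\ge(\kappa-\alpha)\sqrt\lambda$ while $v_0\le v\le2v_0$. During this stage $\bar z$ falls by $\Omega(\lambda^{-1/2})$. By (9) this takes time $\Omega(1)$, that is, $\Omega(n/\lambda)$ steps. □

After crossing the barrier, the tree soon becomes so redundant that nearly every mutation is accepted. This leads to the main result.

**Theorem 9.** *Let $\lambda\to\infty$ with $\lambda\le n^\gamma$. The $(1+1)$ GP with mutation strength $\lambda$ and no size limit solves $\mathrm{AND}_n$ in an expected number of iterations*
$$E(T)=(1+o(1))\frac{3n\ln n}{2\lambda}+n\,e^{(\kappa+o(1))\sqrt\lambda}.$$

*Proof.* Every variable must be drawn as a label at least once. Apart from the first operation of the run, only insertions and substitutions draw labels. The coupon collector theorem and Wald's identity give, for every $\lambda\ge0$,
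$$E(T)\ge\frac{3(n\ln n-1)}{2(1+\lambda)}.\tag{13}$$
Lemmas 2(a), 3(a), 4 and 8 give $E(T)\ge ne^{(\kappa-o(1))\sqrt\lambda}$. Averaging these two bounds with weights $1-1/\lambda$ and $1/\lambda$ proves the lower bound.

For the upper bound, Proposition 1(a) gives $E(T^2)=O(e^{2\lambda}n^4)$. By the Cauchy–Schwarz inequality and Lemma 4, atypical runs contribute $o(1)$ to $E(T)$.

In a typical run, the steps before time $t_1$ cost at most $4$ each, by Proposition 1(c). Later steps cost at most $e^{(\kappa+o(1))\sqrt\lambda}$ each, by Lemmas 2(a), 3(a) and 8. By Lemmas 2 and 3(b), a step from a regular tree is improving with probability at least
$$(1-o(1))\frac g{1+g+2\mu}\ge\frac z8.\tag{14}$$
We count the steps in three phases.

First, while $z>\lambda^{-4}$, the expected number of steps is $O(n\log\lambda)$, by (14) and Lemma 4(b).

Second, while $z\le\lambda^{-4}$ and $e^{-r}>\lambda^{-2}$, the bounds (4) and (5) give $r'\ge R/(2r)+\eta\ge\lambda^{-3}$. This phase has $O(n\lambda^2\log\lambda)$ steps. The first two phases together therefore cost at most $ne^{(\kappa+o(1))\sqrt\lambda}$ in expectation.

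In the remaining phase, $z\le\lambda^{-4}$, and $u\le4\lambda^{-2}$ by (8). Hence $g,\ell=o(1)$. Since $\Pr(X\ge0)\ge1-2\ell$, each step costs $1+o(1)$. With $i$ variables missing, (14) shows that a step is improving with probability at least $(1-o(1))2\lambda i/(3n)$. Summing the waiting times over $i\le n$ gives $(1+o(1))3n\ln n/(2\lambda)$. □

Balancing the two terms answers the questions of the introduction. Let $\lambda^*=(\ln\ln n/\kappa)^2$.

**Corollary 10.** *Among strengths $0\le\lambda\le n^\gamma$, every minimiser of $E(T)$ is $(1+o(1))\lambda^*$, and the minimum is*
$$\Bigl(\frac{3\kappa^2}2+o(1)\Bigr)\frac{n\ln n}{(\ln\ln n)^2}.$$
*In this range $E(T)$ is polynomial if and only if $\lambda=O(\log^2n)$. For $\lambda=c\ln^2n$ with constant $c>0$, it is $n^{1+\kappa\sqrt c+o(1)}$.*

*Proof.* Fix $0<\alpha<1$. For $\lambda=(1-\alpha)\lambda^*$, the second term in Theorem 9 is $n(\ln n)^{\sqrt{1-\alpha}+o(1)}$, so the first term dominates. For $\lambda\ge(1+\alpha)\lambda^*$, the second term exceeds $n\ln n$. For all smaller $\lambda$ we use (13). Letting $\alpha\to0$ proves the first claim. The others follow from Theorem 9, together with the bound $O(e^\lambda n\log n)$ from Proposition 1(a), whose proof is valid for all $\lambda\ge0$. □

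The saving is in fitness evaluations. The expected number of HVL-Prime operations at the best strength is still $(3/2+o(1))n\ln n$.

## 6. Space Complexity and Tree Size Limits

We first determine how much redundancy the algorithm builds up when it is free to do so.

**Theorem 11.** *Let $1\le\lambda\le n^\gamma$ and $T_{\max}=\infty$. With probability $1-o(1)$, both the final tree and the largest accepted tree have $(1+o(1))\,n\ln(\sqrt\lambda+\ln n)$ leaves.*

*Proof.* Let $J=\sqrt\lambda+\ln n$, and consider typical runs. Since $r$ is non-decreasing and $\rho=r+\eta$, it suffices to estimate the final value of $r$. Lemma 3(b) gives $\varepsilon\le4z$.

When $z$ first drops below $1/(2\sqrt\lambda)$, the bound $R\ge\eta$ gives $e^r\le3\sqrt\lambda$. From then on $u=O(\lambda^{-1/2})$ by Lemma 6. By (14), the expected number of remaining steps is at most
$$\sum_{1\le i\le n/\sqrt\lambda}O\Bigl(1+\frac n{\lambda i}+\lambda^{-1/4}\sqrt{\frac ni}\Bigr)=O(nJ/\lambda).$$
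By Markov's inequality, the remaining time is at most $J\ln J$ with probability $1-o(1)$. By (4) and (8), $\varphi\le8(u+z)\le O(e^{-r})+\eta$. So $(e^r)'=O(1)$ as long as $e^r\le K$. Hence $e^r=O(J\ln J)$ at the end, which proves the upper bound.

At the end $z=0$, so Lemma 6 gives $e^{-r}=O(\lambda^{-1/2})$. It remains to show that $r$ reaches $(1-o(1))\ln\ln n$. Since $\varepsilon\le4z$, it takes time $\Omega(\log n)$ for $\bar z$ to fall from $1/\ln n$ to $n^{-1/8}$. We may assume that $r\le\ln\ln n-1$ throughout this period. Then $R\ge e^{-r}/2$, and (4) and (5) give $(e^r)'\ge1/(5\ln\ln n)$. Thus $e^r$ reaches $\Omega(\log n/\log\log n)$. □

For $\lambda=1$ the theorem gives $(1+o(1))n\ln\ln n$ leaves. This corrects the bound $\Theta(n)$ stated for the non-strict $(1+1)$ GP in Theorem 10 of Lissovoi and Oliveto (2019). Their proof compares the number of leaves in excess of a fixed number of copies per variable with a fair random walk. For a variable exactly at that threshold, however, an insertion increases the excess while a deletion does not decrease it. Their runtime bound for $\mathrm{AND}_n$ and their size bound for strict selection do not use this step.

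We now show that the growth is needed. A size limit biases the accepted operations, but Lemma 5 allows for this.

**Theorem 12.** *Let $1\le\lambda\le n^\gamma$ and $T_{\max}=cn$, where $c\ge2$ may depend on $n$. With probability $1-o(1)$, the last step of the run costs at least*
$$(1-o(1))\exp\Bigl(\frac{2\lambda e^{-c}}{3c}\Bigr).$$
*In particular, $E(T)=e^{\Omega(\lambda)}$ for every constant $c\ge2$.*

*Proof.* The last non-optimal tree of a typical run has $z\le K/n$ and $1/2\le r\le c+\eta$. By (5), $u\ge e^{-c}/c+\eta$. Hence $\ell\ge2\lambda e^{-c}/(3c)-o(1)$, while $g$ and $\mu$ are $o(1)$. Lemma 3(a) gives
$$\Pr(A)\le\Pr(X\ge0)\le e^{-\ell+o(1)},$$
a bound which is trivial if $\ell<g$. Lemma 2(a) completes the proof. □

**Corollary 13.** *Let $\lambda=\ln^2n$ and fix $0<\alpha<1$. If $T_{\max}\ge(1+\alpha)n\ln\ln n$, then $T\le n^{1+\kappa+o(1)}$ with probability $1-o(1)$. If $2n\le T_{\max}\le(1-\alpha)n\ln\ln n$, then $T$ is superpolynomial with probability $1-o(1)$.*

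*Proof.* In the first case, Theorem 11 shows that the run coincides with a run without a limit with probability $1-o(1)$. Corollary 10 and Markov's inequality then apply. In the second case, Theorem 12 shows that with probability $1-o(1)$ the wait for the last step is geometric with mean at least $\exp((\ln n)^{1+\alpha-o(1)})$. □

## 7. Conclusion

We have determined how the time and space used by the $(1+1)$ GP on $\mathrm{AND}_n$ depend on the mutation strength. Table 1 collects the results. The resemblance to OneMax ends once mutations become large, because a tree can lower the damage done per operation by growing. At the best strength this protection requires asymptotically no more leaves than the standard algorithm already produces.

| Strength $\lambda$ | Expected iterations (Th. 9, Cor. 10) | Leaves (Th. 11) |
|---|---|---|
| $1$ | $\Theta(n\log n)$ § | $\sim n\ln\ln n$ |
| $\omega(1)$ up to $(1-\alpha)\lambda^*$ | $\sim 3n\ln n/(2\lambda)$ | $\sim n\ln\ln n$ |
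| best, $\sim\lambda^*$ | $\sim\frac32\kappa^2\,n\ln n/(\ln\ln n)^2$ | $\sim n\ln\ln n$ |
| $c\ln^2n$ | $n^{1+\kappa\sqrt c+o(1)}$ | $\sim n\ln\ln n$ |
| $\omega(\log^2n)$ up to $n^\gamma$ | $e^{(\kappa+o(1))\sqrt\lambda}$ | $\sim\frac12n\ln\lambda$ |

§ Proved by Lissovoi and Oliveto (2019).

*Table 1: The $(1+1)$ GP on $\mathrm{AND}_n$ without a size limit. The sizes hold with probability $1-o(1)$.*

We have not tried to optimise $\gamma$. Some restriction on $\lambda$ is unavoidable, since one sufficiently strong mutation of the empty tree is likely to contain every variable. Where the $\sqrt\lambda$ law ends remains open. It would also be interesting to know whether a self-adjusting strength can beat the best fixed one, and whether the same feedback operates with richer function sets, where an insertion can itself be harmful.
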